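\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\p{\mathbf{p}}

\title{When Does the Pricing War End?\\ The Maximal Submodular Domain for Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We consider vendors who own several items each, have no production costs, and post item prices to one buyer with a non-decreasing submodular valuation. Lev, Oren, Boutilier and Rosenschein asked which valuations guarantee a pure Nash equilibrium in this game.

We give a complete answer for guarantees that hold whoever owns the items, whichever items are on the market, and whatever additive values are attached to them. With suitable tie-breaking, a valuation has such a guarantee if and only if it is a weighted coverage function that avoids one pattern on at most four items. When the guarantee fails, it fails in a duopoly, under every tie-breaking rule. Among gross substitutes valuations, exactly the laminar coverage functions qualify.

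We also determine how far from equilibrium a market can be. If each vendor owns at most $m$ items, an $m$-approximate pure equilibrium exists with suitable tie-breaking, and no smaller factor holds for all numbers of vendors.
\end{abstract}

\section{Introduction}
Consider a firm that buys its software in an online marketplace. Each vendor lists several products, and the products overlap: two may provide the same function, and a suite may do the work of many small tools. The vendors watch one another and revise their prices. Are there prices that none of them wants to revise?

If every vendor has a single product, there are~\cite{BNL14}. A vendor with several products, however, may either sell many of them cheaply or withhold some to protect the price of the rest. This choice can leave the game without a pure Nash equilibrium, even when the buyer is submodular~\cite{LOBR15,BPS15}.

Lev et al.~\cite{LOBR15} found that equilibria do exist if the buyer wants one item from each of several unrelated categories. The first open problem they pose is to characterize the valuations that guarantee existence. The usual hierarchy of valuation classes does not settle this, since existence fails even for identical items with decreasing marginal values~\cite{BPS15}.

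\paragraph{Contributions}
We ask which \emph{patterns of substitution} guarantee an equilibrium. Call a non-decreasing submodular valuation \emph{stable} if a pure equilibrium exists, with suitable tie-breaking, for every ownership of the items, and continues to exist when items are deleted or the additive part of the valuation is changed.

Our main result characterizes the stable valuations (Theorem~\ref{thm:main}). The buyer must be collecting weighted \emph{features}, each supplied by some set of items. Moreover, there must be no \emph{zigzag}: three features which, among items $a,b,c,d$, are supplied by exactly $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$, where $a=d$ is allowed. The feature representation is not an assumption; it is forced by the existence of equilibria. These valuations are therefore the unique largest class of submodular valuations that is closed under the two operations above and always admits an equilibrium. We construct the equilibrium explicitly, and show that every failure of stability is witnessed by two vendors, one of whom owns two items.

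We next ask how badly existence fails outside this class. With at most $m$ items per vendor, there is always an outcome in which no vendor can multiply its revenue by more than $m$ (Theorem~\ref{thm:upper}). For every $m\geq2$ and $\alpha<m$, we construct a submodular game, with sufficiently many vendors, in which every outcome lets some vendor gain a factor greater than $\alpha$ (Theorem~\ref{thm:lower}).

Finally, we show that a gross substitutes valuation is stable exactly when its features form a hierarchy, and that with two or more submodular buyers only additive valuations retain the guarantee.

\section{Previous Work}
Price competition among single-item vendors for a combinatorial buyer was studied by Tauman et al.~\cite{TUW97} and by Babaioff, Nisan and Paes Leme~\cite{BNL14}. The latter prove existence for every non-decreasing valuation, and show that under submodularity each vendor earns its marginal contribution to the set of all items. They also analyze a multi-item monopolist. Our equilibrium contains both of these cases.

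The multi-item game and its category-substitutable special case are due to Lev et al.~\cite{LOBR15}. Babaioff, Paes Leme and Sivan~\cite{BPS15} prove existence for additive and for unit-demand buyers. For identical items with positive marginal values, at least two vendors and a fine price grid, they show that there is either an efficient equilibrium or none. Our non-existence proofs, like theirs, use the conflict between undercutting and withholding identified by Edgeworth~\cite{Edg}. Our task is to produce this conflict from \emph{every} valuation outside the class. The restriction to item prices matters: when vendors may price bundles, an efficient equilibrium always exists~\cite{AU04}.

The form of our main theorem follows Gul and Stacchetti~\cite{GS99}, who showed that gross substitutes is a maximal domain for Walrasian equilibrium. The domain we find neither contains that class nor is contained in it. We know of no earlier maximal domain theorem, or tight approximation factor, for the multi-item game.

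With several buyers, pure equilibria can fail to exist even for single-item vendors~\cite{Var80,BNL14}; Borodin and Rakheja~\cite{BR19} characterize when market-clearing ones exist. Chaudhury et al.~\cite{CGSS26} study approximate equilibria in a different pricing game, with budget-constrained buyers of data.

\section{Preliminaries --- The Vendor Competition Game}
A finite set $A^*$ of items is partitioned into nonempty sets $A_1,\ldots,A_k$, and vendor $i$ sets non-negative prices for the items of $A_i$. For a price vector $\p$ we write $p(S)=\sum_{a\in S}p(a)$. We abbreviate $S\cup\{a\}$ to $S+a$, and $S\setminus\{a\}$ to $S-a$.

\paragraph{The buyer's valuation function}
Unless stated otherwise, a valuation $v:2^{A^*}\to\R_+$ is non-decreasing and submodular, with $v(\emptyset)=0$. Let $v(a\mid S)=v(S+a)-v(S)$. The \emph{private value} of $a$ is $v(a\mid A^*-a)$, the part of its value that no other items can replace. The \emph{overlap} of distinct items $a,b\notin S$ is
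\[ I(a,b\mid S)=v(a\mid S)-v(a\mid S+b). \]
It is non-negative and symmetric in $a$ and $b$.

The buyer's utility is $u(S)=v(S)-p(S)$, and $D(\p)$ is the family of \emph{demanded} bundles, those maximizing $u$. A \emph{decision function} selects one demanded bundle for each $\p$. It is \emph{maximal} if it always selects an inclusion-maximal one. To \emph{withhold} an item is to price it at $v(A^*)+1$.

\paragraph{Vendor payoffs}
An \emph{outcome} is a pair $(\p,X)$ with $X\in D(\p)$. It gives vendor $i$ revenue $p(X\cap A_i)$. The value of a best response is
\[ R_i(\p)=\sup\{q(Y\cap A_i): q\in\R_+^{A_i},\ Y\in D(q,\p_{-i})\}. \]

\begin{definition}
For $\alpha\geq1$, an outcome $(\p,X)$ is an \emph{$\alpha$-equilibrium} if $R_i(\p)\leq\alpha\,p(X\cap A_i)$ for all $i$. An \emph{equilibrium} is a $1$-equilibrium.
\end{definition}

This definition resolves ties in favor of a deviating vendor. The next lemma, which adapts an argument of~\cite{BNL14}, shows that nothing is lost by doing so.

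\begin{lemma}\label{lem:ties}
Each $R_i$ is continuous, and under every decision function it equals the supremum of the revenues that vendor $i$ can obtain by deviating. Furthermore:
\begin{enumerate}
\item A game with an equilibrium has a pure Nash equilibrium under some maximal decision function. It also has a pure additive $\epsilon$-Nash equilibrium under every decision function, for every $\epsilon>0$.
\item For a game without an equilibrium, there is an $\epsilon>0$ such that no decision function admits a pure additive $\epsilon$-Nash equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y\in D(q,\p_{-i})$ and $Y'\in D((1-\delta)q,\p'_{-i})$, where $0<\delta<1$ and $\|\p-\p'\|_1\leq\gamma$. Adding the two inequalities that compare $Y$ with $Y'$ gives $q(Y'\cap A_i)\geq q(Y\cap A_i)-\gamma/\delta$. Taking $\gamma=0$ and $\delta\to0$ shows that $R_i$ is approached under every decision function. In general we get $R_i(\p')\geq(1-\delta)(R_i(\p)-\gamma/\delta)$, which implies continuity because $R_i\leq v(A^*)$.

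Let $(\p,X)$ be an equilibrium. Enlarging $X$ to a maximal demanded bundle lowers nobody's revenue, which gives the exact Nash equilibrium. If we instead multiply the prices in $X$ by $1-\delta$, then every demanded bundle contains all positively priced items of $X$. For small $\delta$, continuity makes this an $\epsilon$-Nash equilibrium.

Finally, suppose there are $\epsilon$-Nash outcomes with $\epsilon\to0$. Cap their prices at $v(A^*)+1$ and pass to a subsequence in which the bundle is constant and the prices converge. The limit is an equilibrium.\qed
\end{proof}

We will use two elementary bounds throughout. Since the buyer can drop any item, every outcome satisfies
\begin{equation}\label{eq:cap}
p(a)\leq v(a\mid X-a)\qquad\text{for all }a\in X.
\end{equation}
Also, for every $\p$ and every $T\subseteq A_i$,
\begin{equation}\label{eq:floor}
R_i(\p)\geq\sum_{a\in T}v\bigl(a\mid (A^*\setminus A_i)\cup(T-a)\bigr).
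\end{equation}
Indeed, if vendor $i$ charges these prices for $T$ and withholds its other items, then adding $T$ to a demanded bundle does not lower the buyer's utility. It is also convenient to define, for $T\subseteq A_i$,
\[ \phi_i(T)=\max_{Y\subseteq A^*\setminus A_i}\bigl(v(T\cup Y)-p(Y)\bigr). \]
When vendor $i$ charges $q$, the sets it may sell are the maximizers of $\phi_i(T)-q(T)$.

\paragraph{Stable valuations}
A \emph{variant} of $v$ is obtained by restricting $v$ to a subset of the items and adding an additive function, of any signs, so that the result is non-decreasing. Equivalently, we restrict $v$ and reset the private values of the restriction to any non-negative numbers. Overlaps among the remaining items do not change.

\begin{definition}
A valuation is \emph{stable} if each of its variants has an equilibrium under every partition of the items among vendors.
\end{definition}

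Some invariance of this kind is needed if the answer is to concern substitution at all. Every pattern of overlaps admits an equilibrium once the private values are made large enough: each item is priced at its private value, and withholding never pays. In particular, an individual game may have an equilibrium although its valuation is not stable.

\section{A Related Combinatorial Condition}
Every valuation can be written uniquely as
\[ v(S)=\sum_{F\subseteq A^*:\,F\cap S\neq\emptyset}w_F \]
with real weights $w_F$, $F\neq\emptyset$ (see, e.g.,~\cite{CH12}). The weights are obtained by M\"obius inversion from $v(A^*)-v(A^*\setminus C)=\sum_{\emptyset\neq F\subseteq C}w_F$. The private value of $a$ is $w_{\{a\}}$, and
\begin{equation}\label{eq:overlap}
I(a,b\mid S)=\sum_{F:\ a,b\in F,\ F\cap S=\emptyset}w_F.
\end{equation}
If all weights are non-negative, $v$ is a \emph{coverage} valuation. We then call the sets of positive weight its \emph{features}, identifying a feature with the items that supply it.

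\begin{definition}
A \emph{zigzag} in a coverage valuation consists of items $a,b,c,d$, distinct except that possibly $a=d$, and three features whose intersections with $\{a,b,c,d\}$ are $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$. It is \emph{closed} if $a=d$, and \emph{open} otherwise.
\end{definition}

\begin{theorem}\label{thm:main}
For a non-decreasing submodular valuation $v$, the following are equivalent:
\begin{enumerate}
\item $v$ is stable.
\item Every variant of $v$ has an equilibrium whenever there are two vendors and one of them owns exactly two items.
\item $v$ is a coverage valuation with no zigzag.
\end{enumerate}
\end{theorem}

We prove the theorem in Section~\ref{sec:analysis}. First we explain where the coverage structure comes from. A \emph{triangle} in an arbitrary valuation consists of distinct items $a,b,c$ and a set $S$ containing none of them, such that
\[ I(a,b\mid S+c)>0,\qquad I(b,c\mid S+a)>0,\qquad I(a,c\mid S+b)>0. \]
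By~\eqref{eq:overlap}, a closed zigzag gives a triangle with $S=\emptyset$. The last step of the next proof is the argument behind Gilmore's criterion for conformal hypergraphs~\cite{Ber89}.

\begin{lemma}\label{lem:coverage}
A valuation with no triangle is a coverage valuation.
\end{lemma}
\begin{proof}
Suppose not. Let $C$ be an inclusion-minimal set with $w_C<0$, and let $S=A^*\setminus C$. Private values are non-negative, so $|C|\geq2$. Let $\mathcal P$ be the family of proper subsets of $C$ with positive weight. For distinct $a,b\in C$, the sum~\eqref{eq:overlap} is non-negative and includes $w_C$. Hence some member of $\mathcal P$ contains both $a$ and $b$.

No member of $\mathcal P$ contains $C$. Let $Q\subseteq C$ be a minimal set contained in no member of $\mathcal P$. Then $|Q|\geq3$, so we can pick distinct $a,b,c\in Q$. Some member of $\mathcal P$ contains $Q-c$, and it must omit $c$. It contributes a positive term to $I(a,b\mid S+c)$. All other terms are weights of proper subsets of $C$, so this overlap is positive. The same holds for the other two pairs, and we have a triangle.\qed
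\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{Existence of pure equilibria}
Fix a coverage valuation with no zigzag, and a partition of the items among vendors. A feature is \emph{internal} if one vendor owns all of its items, and \emph{contested} otherwise. Let $g(S)$ be the weight of the internal features that meet $S$, and let
\[ r(T)=\sum_{a\in T}\bigl(g(T)-g(T-a)\bigr). \]
This is the revenue a monopolist facing $g$ can obtain by selling $T$~\cite{BNL14}. We will build an equilibrium in which each vendor is a monopolist on its internal features and the contested features are free.

Call two items \emph{adjacent} if they share an internal feature, and call the connected components of this graph \emph{product lines}. Each line belongs to one vendor, and both $g$ and $r$ are additive across lines.

\begin{lemma}\label{lem:flagship}
Every product line $K$ has a \emph{flagship}: an item $f_K\in K$ that belongs to every contested feature meeting $K$.
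\end{lemma}
\begin{proof}
Let $K\subseteq A_i$, and let $\Gamma(b)$ be the set of contested features containing $b$. We first show that if $b,c\in K$ share an internal feature $E$, then one of $\Gamma(b),\Gamma(c)$ contains the other. Otherwise take $F\in\Gamma(b)\setminus\Gamma(c)$ and $F'\in\Gamma(c)\setminus\Gamma(b)$. If $F\cap F'$ has an item outside $A_i$, then $F,E,F'$ form a closed zigzag. If not, they form an open zigzag with any $a\in F\setminus A_i$ and $d\in F'\setminus A_i$.

Now choose $f\in K$ with $\Gamma(f)$ inclusion-maximal. If $f$ is not a flagship, take a shortest path $f=b_0,b_1,\ldots,b_t$ to an item with $\Gamma(b_t)\not\subseteq\Gamma(f)$. By the first paragraph, $t\geq2$. Pick $F\in\Gamma(b_t)\setminus\Gamma(f)$ and $d\in F\setminus A_i$. As the path is shortest, $F$ contains neither $b_{t-2}$ nor $b_{t-1}$, and $b_{t-2}$ is not adjacent to $b_t$. Thus the internal features of the last two steps, together with $F$, form a zigzag on $b_{t-2},b_{t-1},b_t,d$.\qed
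\end{proof}

For each line $K$, let $X_K$ be inclusion-maximal among the subsets of $K$ that maximize $r$. Let $X=\bigcup_KX_K$. These sets are chosen without regard to the contested features, yet they supply all of them.

\begin{lemma}\label{lem:covered}
$X$ meets every contested feature.
\end{lemma}
\begin{proof}
Every $b\in K\setminus X_K$ is adjacent to an item of $X_K$. Otherwise adding $b$ would leave each term of $r(X_K)$ unchanged, contradicting the choice of $X_K$.

Suppose that a contested feature $F$ misses $X$. Take $b,c\in F$ with different owners, and items $a,d\in X$ adjacent to $b$ and $c$, respectively. The two internal features giving these adjacencies form a zigzag with $F$.\qed
\end{proof}

\begin{proposition}\label{prop:exists}
A coverage valuation with no zigzag has an equilibrium under every partition of the items. In it, vendor $i$ earns $\max_{T\subseteq A_i}r(T)$.
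\end{proposition}
\begin{proof}
For $a\in X_K$ set $p(a)=g(X_K)-g(X_K-a)$, and let $u_K=g(X_K)-p(X_K)$. By submodularity, $X_K$ maximizes $g-p$ among its own subsets. If $f_K\notin X_K$, set
\[ p(f_K)=\max_{T\subseteq X_K}\bigl(g(T+f_K)-p(T)\bigr)-u_K\ \geq\ 0. \]
Withhold all other items. Now $X_K$ maximizes $g-p$ over all subsets of $K$, and so does some set $Y_K$ containing $f_K$. It follows from Lemma~\ref{lem:covered} that $X$ maximizes both $g-p$ and the weight of the contested features it meets. So $X\in D(\p)$, and the revenues are as stated.

Suppose vendor $i$ deviates to prices $q$. Let $Y$ be a demanded bundle and let $T=Y\cap A_i$. Consider $Y^*=\bigcup_{K\not\subseteq A_i}Y_K$, which maximizes $g-p$ over the other vendors' items. Each contested feature meets a line that vendor $i$ does not own, so it meets $Y^*$ by Lemma~\ref{lem:flagship}. Hence $T\cup Y^*$ is also demanded. Applying~\eqref{eq:cap} to this bundle gives $q(a)\leq g(T)-g(T-a)$ for all $a\in T$. The deviation therefore earns at most $r(T)$.\qed
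\end{proof}

\paragraph{Discussion}
By~\eqref{eq:floor}, each vendor earns exactly what it could secure against arbitrary prices. It is held to this amount by its rivals' flagships, which may be on offer without being sold.

For example, let the features be $\{a\}$, $\{a,b\}$ and $\{b,c\}$, each of weight one, and let $A_1=\{a,b\}$ and $A_2=\{c\}$. Our equilibrium prices $a,b,c$ at $2,1,0$ and sells the maximal demanded bundle $\{a,c\}$. Item $c$ is free, although $v(c\mid\{a\})=1$. The reduction to a discrete game stated in the arXiv version of~\cite{LOBR15} asserts that equilibrium prices equal marginal contributions to the sold set. The example shows that this can fail, so our non-existence proofs work directly with prices.

\subsection{Non-existence of pure equilibria}
Both constructions use the following bound on a vendor who leaves one of two items unsold.

\begin{lemma}\label{lem:pair}
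Let $(\p,X)$ be an equilibrium in which vendor $i$ owns two items and sells exactly one, at price $P$. Then $\phi_i(A_i)\leq u(X)+3P/2$.
\end{lemma}
\begin{proof}
Clearly $\phi_i(\emptyset)\leq u(X)$. For each $a\in A_i$ we have $\phi_i(\{a\})\leq u(X)+P$, since otherwise the vendor could offer $a$ alone and sell it for $\phi_i(\{a\})-u(X)>P$.

If the lemma fails, price both items at $q=\frac12(\phi_i(A_i)-u(X)-P/2)>P/2$. Taking both gives the buyer utility $u(X)+P/2$, and taking fewer gives no more. So $R_i(\p)\geq2q>P$, a contradiction.\qed
\end{proof}

\begin{proposition}\label{prop:triangle}
If $v$ has a triangle, then some variant of $v$ has no equilibrium for two vendors, one of whom owns two items.
\end{proposition}
\begin{proof}
Let $a,b,c,S$ be the triangle, let $\rho$ be the least of its three overlaps, and let $x=I(a,b\mid S+c)$. Restrict $v$ to $B=S\cup\{a,b,c\}$, with $A_1=\{a,b\}$ and $A_2=S+c$. Put $n=|A_2|$ and $\eta=\rho/n$. Give $a$ and $b$ private value $\beta=x-\eta\geq0$, and give each item of $A_2$ a large private value $\Lambda$. From now on $v$ denotes this variant. Suppose that $(\p,X)$ is an equilibrium.

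Vendor 2 can secure $n\Lambda$ by~\eqref{eq:floor}. None of its items sells for more than $\Lambda+V$, where $V$ is a constant independent of $\Lambda$. Taking $\Lambda>nV$ therefore forces $A_2\subseteq X$.

Vendor 1 can secure $P=\beta+x=v(a\mid A_2)=v(b\mid A_2)$. By~\eqref{eq:cap}, selling both items earns at most $2\beta<P$. So it sells exactly one, at price exactly $P$. Since $v(A_2+a)=v(A_2+b)$, the other item costs at least $P$.

We have $u(X)=v(B)-\beta-P-p(A_2)$. For each $e\in A_2$, the bundle $B-e$ shows that
\[ \phi_1(A_1)\geq v(B)-\Lambda-p(A_2)+p(e)=u(X)+\beta+P+p(e)-\Lambda. \]
Lemma~\ref{lem:pair} gives $p(e)\leq\Lambda+P/2-\beta=\Lambda+\eta/2$. Thus vendor 2 earns at most $n\Lambda+\rho/2$.

Let vendor 2 instead charge $\Lambda$ for each item of $S$, and $\Lambda+\rho$ for $c$. Some demanded bundle $Y$ contains $S$. Suppose $c\notin Y$. If $Y$ omits $a$ or $b$, then $v(c\mid Y)\geq\Lambda+\rho$, so adding $c$ does not lower the utility. If $Y=S+a+b$, replacing $b$ by $c$ changes the utility by
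\[ (\Lambda-\beta)+p(b)-(\Lambda+\rho)\geq x-\rho\geq0. \]
In all cases some demanded bundle contains $A_2$. Hence $R_2(\p)\geq n\Lambda+\rho$, a contradiction.\qed
\end{proof}

\begin{proposition}\label{prop:open}
If a coverage valuation has an open zigzag and no triangle, then some variant of it has no equilibrium for two vendors with two items each.
\end{proposition}
\begin{proof}
Restrict to the items $a,b,c,d$ of the zigzag. We omit braces, and let $w$ denote the weights of the restriction. Then $w_{ab},w_{bc},w_{cd}>0$. As $a,b,c$ do not form a triangle, $w_{ac}=w_{acd}=0$. As $b,c,d$ do not, $w_{bd}=w_{abd}=0$. Put
\[ x=w_{bc},\qquad y=w_{ad},\qquad \rho=\min(w_{ab},w_{bc},w_{cd}),\qquad \eta=\rho/2. \]
Vendor 1 owns $b$ and $c$, each with private value $\beta=x-\eta$. Vendor 2 owns $a$ and $d$, each with private value $\delta=y+\eta$. Let $Z\geq x+y+\rho$ be the total weight of the features with at least two items. The variant satisfies
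\begin{gather*}
v(ac)=v(bd)=Z+\beta+\delta,\qquad v(abd)=v(acd)=Z+\beta+2\delta,\\
v(bc)=Z-y+2\beta,\qquad v(ad)=Z-x+2\delta,\\
\max(v(b),v(c))\leq Z-y-\rho+\beta,\qquad v(a\mid b)=v(d\mid c)=\delta+y.
\end{gather*}

Suppose that $(\p,X)$ is an equilibrium. By~\eqref{eq:floor}, vendor 1 earns at least $\beta+x$ and vendor 2 at least $2\delta$, so both sell something. If $X=abcd$, vendor 1 earns at most $2\beta<\beta+x$. If $X$ is $ab$, $abc$, $cd$ or $bcd$, vendor 2 earns at most $\delta+y<2\delta$. Up to reversing the zigzag, two cases remain.

\smallskip\noindent\emph{Case 1: $X=bd$.}
Write $p(b)=\beta+x+s$ and $p(d)=\delta+y+t$, so that $s\geq0$ and $u(X)=Z-x-y-s-t$. Apply Lemma~\ref{lem:pair} to each vendor, using $\phi_1(A_1)\geq v(bc)$ and $\phi_2(A_2)\geq v(ad)$. This yields
\[ 2t\leq s+\eta\qquad\text{and}\qquad 2s\leq t-\eta. \]
Hence $3s\leq-\eta$, a contradiction.

\smallskip\noindent\emph{Case 2: $X=abd$.}
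By~\eqref{eq:cap}, $p(a)\leq\delta$ and $p(b)\leq\beta+x$, so $p(b)=\beta+x$. Comparing $X$ with $acd$ gives $p(c)\geq\beta+x$.

Suppose vendor 2 withholds $a$ and charges $\delta+y+\rho$ for $d$. The bundle $bd$ then has utility $Z-x-y-\rho$, and none of $\emptyset$, $b$, $c$, $bc$ has more. So some demanded bundle contains $d$. It follows that $p(a)+p(d)\geq\delta+y+\rho=2\delta+\eta$, and thus $p(d)>\delta$.

Now let vendor 1 withhold $b$ and charge $p(b)+p(d)-\delta>p(b)$ for $c$. The bundle $ac$ has utility equal to the original $u(X)$, and no bundle without $c$ has more. This deviation is profitable, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Assume (3). Restriction intersects each feature with the remaining items, and resetting private values changes only the weights of singletons. So every variant is a coverage valuation with no zigzag, and Proposition~\ref{prop:exists} gives (1). Clearly (1) implies (2).

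Assume (2). By Proposition~\ref{prop:triangle}, $v$ has no triangle. It is therefore a coverage valuation (Lemma~\ref{lem:coverage}) with no closed zigzag. By Proposition~\ref{prop:open}, it has no open zigzag either.\qed
\end{proof}

\subsection{How far from equilibrium can a market be?}
The deviations above may be only slightly profitable, so one might hope that every game is close to having an equilibrium. We now show that the worst-case factor is exactly the number of items a vendor may own.

\begin{theorem}\label{thm:upper}
If every vendor owns at most $m$ items, then an $m$-equilibrium exists. This holds for every non-decreasing valuation, submodular or not.
\end{theorem}
\begin{proof}
Let each vendor $i$ charge a single price $t_i\in[0,v(A^*)]$ for all its items, and define
\[ \tau_i(\mathbf t)=\max_{\emptyset\neq T\subseteq A_i}\frac{\phi_i(T)-\phi_i(\emptyset)}{|T|}\ \in\ [0,v(A^*)]. \]
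The buyer never pays more than $\phi_i(T)-\phi_i(\emptyset)$ for $T$, so $R_i\leq m\tau_i$. Each $\tau_i$ is continuous. For $0<\epsilon<1$, Brouwer's theorem gives a vector $\mathbf t$ with $t_i=(1-\epsilon)\tau_i(\mathbf t)$ for all $i$.

Let $X$ be demanded at these prices. If $t_i>0$, then $t_i<\tau_i$, so $X$ meets $A_i$. Every vendor therefore earns at least $t_i=(1-\epsilon)\tau_i$. Let $\epsilon\to0$ along a sequence on which $X$ is constant and $\mathbf t$ converges. In the limit $X$ is still demanded, and vendor $i$ earns at least $\tau_i\geq R_i/m$.\qed
\end{proof}

The matching example has one large vendor and many small ones. When the large vendor withholds, each small vendor wants to withhold too. Together they leave so much demand unmet that the large vendor wants to sell everything.

\begin{theorem}\label{thm:lower}
For every $m\geq2$ and $1\leq\alpha<m$, there is a game with one non-decreasing submodular buyer and $m$ items per vendor that has no $\alpha$-equilibrium.
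\end{theorem}
\begin{proof}
Choose $\theta>0$ so that $\kappa=1+\theta m$ satisfies $\alpha\kappa<m$. Put $W=m^2$, and choose $h$ and then an integer $k$ with
\begin{equation}\label{eq:params}
(m-\alpha)h>3\alpha m^2W,\qquad mk\theta>\alpha(h+k\theta).
\end{equation}
The vendors are $0,1,\ldots,k$, and $j$ always ranges over the \emph{small} vendors $1,\ldots,k$. For a bundle $Y$ write $y_i=|Y\cap A_i|$, and let
\begin{align*}
v(Y)={}&h\min(y_0,1)+W\min\Bigl(2k,\ \min(y_0,2)+2\sum_j\min(y_j,1)\Bigr)\\
&+\sum_j\Bigl(y_j+\theta\bigl(2m-(m-y_0)(2-y_j)^+\bigr)\Bigr).
\end{align*}
In each term, marginal values are non-negative and do not increase as $Y$ grows. So $v$ is non-decreasing and submodular, and $v(\emptyset)=0$. Let $\lambda(Y)=\theta\sum_j(2-y_j)^+$. We use the following facts about adding an item to $Y$.
\begin{itemize}
\item An item of vendor 0 adds at least $\lambda(Y)$. It adds at most $\lambda(Y)+W$ if $y_0=1$, and exactly $\lambda(Y)$ if $y_0\geq2$. If all $y_j\geq1$, it adds exactly $\lambda(Y)$, plus $h$ when $y_0=0$.
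\item An item of vendor $j$ adds at least $1$, and at least $W$ if $y_j=0$ and $y_0\leq1$. It adds at most $\kappa$ if $y_j\geq1$, or if $y_0\geq2$ and $Y$ has an item of every other small vendor.
\end{itemize}

Suppose that $(\p,X)$ is an $\alpha$-equilibrium, and write $x_i=|X\cap A_i|$. By~\eqref{eq:floor}, vendor 0 earns at least $h/\alpha$, and each small vendor earns at least $m/\alpha>\kappa$. In particular, all $x_i\geq1$.

If $x_0\geq2$, each small vendor receives at most $\kappa$ per item, so all $x_j\geq2$. Then $\lambda(X)=0$, and vendor 0 earns nothing by~\eqref{eq:cap}. Hence $x_0=1$. Let $P\geq h/\alpha$ be the price of this item. It is vendor 0's lowest price, since each vendor's items are interchangeable.

\begin{claim}
Every bundle $Y$ with $y_0\geq2$ has $u(Y)\leq u(X)-2W$.
\end{claim}
To prove the claim, suppose $Y$ violates it. Let $P'\geq P$ be vendor 0's second-lowest price, and write $\phi(s)$ for $\phi_0(T)$ when $|T|=s$. Since $X$ is demanded,
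\[ \phi(0)\leq u(X),\qquad\phi(1)\leq u(X)+P,\qquad\phi(2)\leq u(X)+P+P'. \]
Dropping the most expensive item of $Y\cap A_0$ saves at least $P'$ and loses at most $\lambda(Y)+W$. It cannot raise the utility above $u(X)$, so $\lambda(Y)\geq P'-3W$. Adding the rest of $A_0$ to $Y$ now shows that
\begin{align*}
\phi(m)&\geq u(Y)+P+(y_0-1)P'+(m-y_0)\lambda(Y)\\
&\geq u(X)+P+(m-1)P'-3mW.
\end{align*}
Let $q=P-3mW$, which is positive by~\eqref{eq:params}. The bounds above give $\phi(m)-mq\geq\phi(s)-sq$ for $s=0,1,2$. On $\{2,\ldots,m\}$, the function $\phi$ is a maximum of affine functions and hence convex, so this inequality holds for all $s$. Vendor 0 can therefore sell all $m$ items at price $q$. But $mq>\alpha P$ by~\eqref{eq:params}, and this contradiction proves the claim.

Now let a small vendor $j$ offer just one item, at price $W$. Replacing $X\cap A_j$ by this item gives utility at least $u(X)-(m-1)\kappa-W\geq u(X)-2W$. By the claim, no bundle with $y_j=0$ and $y_0\geq2$ does better. A bundle with $y_j=0$ and $y_0\leq1$ is not made worse by adding the item. Thus $R_j(\p)\geq W$, and vendor $j$ earns at least $W/\alpha>m\kappa$.

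Selling two or more items earns at most $m\kappa$. So $x_j=1$, and all of vendor $j$'s prices exceed $\kappa$. Whatever vendor 0 charges, a demanded bundle $Y$ then has all $y_j\leq1$, and hence $\lambda(Y)\geq k\theta$. Charging $k\theta$ per item shows that $R_0(\p)\geq mk\theta$. On the other hand, $P\leq h+\lambda(X)=h+k\theta$ by~\eqref{eq:cap}. This contradicts~\eqref{eq:params}.\qed
\end{proof}

\section{Special Case and Extension: Hierarchies and Several Buyers}
A coverage valuation is \emph{laminar} if any two features are nested or disjoint, as in a catalog with categories and subcategories. The valuations of Lev et al.\ are laminar. Within a category, the value of the best item is a weighted sum over the nested features ``worth at least $t$,'' and distinct categories are disjoint.

We use the following criterion~\cite{RGP02}: a submodular valuation is gross substitutes if and only if
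\begin{equation}\label{eq:gs}
I(a,c\mid S)\geq\min\bigl(I(a,b\mid S),I(b,c\mid S)\bigr)
\end{equation}
for all $S$ and all distinct $a,b,c\notin S$.

\begin{corollary}
A valuation is both stable and gross substitutes if and only if it is a laminar coverage valuation.
\end{corollary}
\begin{proof}
A coverage valuation fails to be laminar exactly when, for some $a,b,c$, one feature contains $a,b$ but not $c$ and another contains $b,c$ but not $a$. A zigzag requires such a pair of features, and by~\eqref{eq:overlap} so does a violation of~\eqref{eq:gs}. Laminar valuations are therefore stable and gross substitutes.

Conversely, a stable valuation is a coverage valuation. If it has such a pair, then~\eqref{eq:gs} with $S=\emptyset$ supplies a feature containing $a,c$ but not $b$. This is a closed zigzag.\qed
\end{proof}

Stability does not imply gross substitutes. A suite $b$ that does the work of tools $a_1,\ldots,a_n$ has features $\{b,a_1\},\ldots,\{b,a_n\}$. These contain no zigzag, but for $n\geq2$ they are not laminar.

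Now suppose that $N\geq2$ buyers face the same prices and supply is unlimited. An outcome specifies a demanded bundle for each buyer, and revenues, including those defining $R_i$, are summed over the buyers. Call $(v_1,\ldots,v_N)$ stable if an equilibrium exists for every subset of the items, every choice of each buyer's private values, and every partition among vendors. The next proof uses the conflict between captive and price-sensitive buyers familiar from~\cite{Var80}.

\begin{proposition}
A profile of $N\geq2$ non-decreasing submodular valuations is stable if and only if all of them are additive.
\end{proposition}
\begin{proof}
With additive buyers, each item is a separate monopoly, and an equilibrium exists. Otherwise, restrict to a minimal set $B$ on which some buyer, say buyer 1, is not additive. Then $|B|\geq2$. Each $v_j$ is additive on the proper subsets of $B$, and $x_j=\sum_{a\in B}v_j(a)-v_j(B)$ is non-negative, with $x_1>0$. Set all private values of buyer $j$ to $\pi_j$, where $\pi_1=0$ and $\pi_j=x_1$ for $j\geq2$. Now
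\[ v_j(T)=(\pi_j+x_j)|T|\ \text{ for }T\subsetneq B,\qquad v_j(B)=(\pi_j+x_j)|B|-x_j. \]
Give each item its own vendor, and suppose there is an equilibrium. Every vendor has positive revenue, since $\pi_2>0$. Let $t>0$ be the highest price, and call the items with this price \emph{top} items. Only buyers in $J=\{j:t\leq\pi_j+x_j\}$ can buy a top item, so $J\neq\emptyset$. Observe that:
\begin{enumerate}
\item[(i)] A buyer $j$ who takes all top items takes all of $B$, as otherwise he would exchange one for a cheaper item. Thus $t\leq\pi_j\leq x_1$, and $J$ contains every buyer.
\item[(ii)] For $j\in J$, either $B$ is demanded or $B-a$ is demanded for every top item $a$. So if there are at least two top items, each is in some demanded bundle of $j$.
\end{enumerate}
If there is one top item, someone buys it, and $J$ contains every buyer by (i). By (ii), another vendor can raise its price to $t$ and earn $Nt$, an improvement. If there are several top items, then by (ii) each of their vendors must sell to all of $J$. By (i), $1\in J$ and $t\leq\pi_1=0$, a contradiction.\qed
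\end{proof}

\section{Conclusions and Future Work}
For a single submodular buyer, we have identified the patterns of substitution that guarantee a pure equilibrium: they are given by features with no zigzag. In such a market every product line has a flagship, which lets its vendor compete for shared features without weakening its own monopoly. Every other pattern yields a duopoly with no equilibrium, and in general the incentive to deviate cannot be brought below a factor of $m$.

Several questions remain. Production costs can make net private values negative, which our variants exclude, and the maximal domain may then be smaller. Valuations with complements call for a different characterization. Finally, the number of vendors in Theorem~\ref{thm:lower} grows as $\alpha$ approaches $m$. We do not know the best factor for two vendors, or for a gross substitutes buyer.

\end{document}
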